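# One Rating Takes the Weight: Sharp Dimension Thresholds for Stabilized Doubly Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings in recommender systems are observed selectively. The stabilized doubly robust (SDR) estimator corrects for this with propensities fitted by cross entropy under one balancing constraint. Its existing analysis treats these propensities as given. In this paper, we ask which propensities the constrained fit returns. For logistic regression on $N$ user-item pairs with $d=o(N)$ Gaussian embedding coordinates, we find two sharp thresholds. If the propensity model is wrong and the imputed errors are the true conditional means, SDR is consistent below $d=\gamma_*(\log N)^2$. Above this point, the optimal fit puts a nonvanishing share of the total weight on a single rating, and SDR is inconsistent. If both models are right, SDR matches the oracle doubly robust estimator below $d=\zeta_*^{1/3}(N\log N)^{2/3}$ and loses the $\sqrt N$ rate above it. We determine both constants. In addition, we prove a finite-sample concentration result that needs no distributional assumption, and show that imposing the constraint after the fit removes both thresholds.

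## 1 Introduction

Users decide which items to rate, so the average prediction error on observed ratings is a biased estimate of the error on all user-item pairs. Inverse propensity scoring and doubly robust (DR) methods are the standard corrections (Schnabel et al., 2016; Wang et al., 2019). Both are sensitive to small estimated propensities. Li, Zheng and Wu (2023) proposed the SDR estimator in response. It is a self-normalized weighted average, and it obtains double robustness from a *stabilization constraint*: the weights must reproduce the overall mean of the imputed errors. The propensity model, for instance logistic regression on embeddings, is trained on cross entropy with a penalty that enforces this constraint.

The bias, variance and tail bounds given for SDR regard the learned propensities as fixed. However, one equation in many parameters has many solutions, and cross entropy chooses among them. It can adjust all the weights moderately, or it can make one weight enormous. We call the second outcome *condensation*, and we ask when it occurs.

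We answer this question for the global minimizers of the training objective. With correct imputation, the results are as follows.

| Propensity model | Threshold | Below it | Above it |
|---|---|---|---|
| Wrong (Theorem 1) | $d=\gamma_*(\log N)^2$ | consistent | one rating has weight of order 1; inconsistent |
| Right (Theorem 2) | $d^3=\zeta_*(N\log N)^2$ | same limit as oracle DR | one rating has weight $\gtrsim d/N$; not $\sqrt N$-consistent |

Neither failure needs small true propensities. The extreme propensity is created by the stabilization constraint itself. In the same model, ordinary DR is $\sqrt N$-consistent for every $d=o(N)$.

Furthermore, the scale $(\log N)^2$ appears for general design matrices (Theorem 3). Finally, a classical one-parameter adjustment satisfies the same constraint without condensation throughout $d=o(N)$ (Theorem 4).

## 2 Preliminaries

### 2.1 Problem Setting

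Index the user-item pairs by $i=1,\dots,N$. Pair $i$ has features $x_i$, an observation indicator $o_i$, a prediction error $e_i\in[0,1]$ and an imputed error $\hat e_i\in[0,1]$. Write $\mathbb E_N$ for the average over all pairs. The target is $\mathcal L_{ideal}=\mathbb E_N e$.

Let $\sigma(t)=1/(1+e^{-t})$, and model the propensity by $\sigma(\theta\cdot x)$. Define
$$\hat g_i=\hat e_i-\mathbb E_N\hat e,\qquad W_i(\theta)=o_i(1+e^{-\theta\cdot x_i}),\qquad A_N(\theta)=\mathbb E_N W(\theta),\qquad B_N(\theta)=\mathbb E_N[W(\theta)\hat g].$$
The stabilization constraint is $B_N(\theta)=0$. With $\ell(o,t)=\log(1+e^t)-ot$, the propensity step of Li, Zheng and Wu (2023), with the cross entropy averaged over pairs, is
$$\tilde\theta\in\arg\min_\theta\big\{L_N(\theta)+\eta N B_N(\theta)^2\big\},\qquad L_N(\theta)=\mathbb E_N\,\ell(o,\theta\cdot x)+\tfrac\tau2|\theta|^2. \tag{1}$$
Here $\tau\ge0$ and $\eta\in(0,\infty]$ are fixed, and $\eta=\infty$ means that the constraint is imposed exactly. Any minimizer chosen as a function of $(x_i,o_i,\hat e_i)_{i\le N}$ is allowed. The SDR estimator is
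$$\mathcal E_{SDR}=\sum_i w_ie_i,\qquad w_i=W_i(\tilde\theta)\Big/\sum_jW_j(\tilde\theta).$$
We write $I$ for the index of the largest $w_i$, $\hat\theta$ for the unconstrained minimizer of $L_N$, and $\beta=B_N(\hat\theta)$ for the imbalance that $\hat\theta$ leaves.

Except in Theorem 3, we work under the following assumption.

**Assumption 1.** The pairs are i.i.d., $d\to\infty$ and $d/N\to0$. The law of $(z,o,e)$ below does not depend on $N$.

1. $x=(u,y)$ with $u=(1,z)$. The vector $z\in\mathbb R^k$ is sub-Gaussian, $\mathbb E[uu^\top]$ is nonsingular, and $y\sim\mathcal N(0,\mathrm{Id}_d)$ is independent of $(z,o,e)$.
2. Given $z$, the variables $o$ and $e$ are independent. We have $\mathbb P(o=1\mid z)=p(z)\in(0,1)$, $\mathbb E[e\mid z]=m(z)$ and $\operatorname{Var}(e\mid z)=V(z)\ge V_0>0$.
3. The imputation is correct: $\hat e_i=m(z_i)$.
4. Selection bias is present: $\mathbb E[pg]\neq0$, where $g=m(z)-\mathbb E\,m(z)$.

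When $\tau=0$, a linear change of variables shows that this covers Gaussian embeddings with any nonsingular covariance, provided that selection and errors depend on $k$ linear projections. The learner does not know these projections.

Put $\xi_i=e_i-m(z_i)$. Then
$$\mathcal E_{SDR}-\mathcal L_{ideal}=\frac{B_N(\tilde\theta)}{A_N(\tilde\theta)}+\sum_i\Big(w_i-\frac1N\Big)\xi_i. \tag{2}$$
Given all $(x_i,o_i)$, the weights are fixed, and the $\xi_i$ are independent and centered with variances in $[V_0,1]$.

Item 3 is the usual meaning of a correct outcome model. The double robustness theorem of Li, Zheng and Wu assumes the stronger identity $\hat e_i=e_i$. Then $\xi_i=0$ and any balanced weights give the exact answer, so our results do not contradict that theorem.

### 2.2 Related Work

**Constrained propensity estimation.** Robins et al. (2007) and Tan (2010) obtained bounded DR estimators by adjusting a fitted propensity model along a few directions. Cao et al. (2009) maximized a propensity likelihood under a constraint on the weights, and Imai and Ratkovic (2014) combined score and balance equations. Tan (2020) showed that a small likelihood loss need not control relative errors of propensities. Cai et al. (2024) impose the debiasing constraint while training over a whole model class, and include a version that constrains the propensity model. Their high-dimensional theory takes the propensities as known.

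**Degenerate weights.** The closest results concern empirical likelihood under a false moment condition (Schennach, 2007; Ghosh and Chaudhuri, 2019). Ghosh and Chaudhuri prove that one observation receives an exceptional weight. In their setting every observation has its own parameter, the effect comes from an unbounded constraint function, and the exceptional weight still tends to zero. Here the constraint function is bounded, polylogarithmically many parameters suffice, and the weight need not vanish. Condensation also occurs under correct specification. The underlying competition between a collective shift and one big jump is familiar from large deviations and localization; see, for example, Chatterjee (2017).

**High-dimensional nuisance models.** Biases of order $d/N$ in two-step estimators are well known (Cattaneo et al., 2019). DR estimation with $d$ comparable to $N$ is studied by Jiang et al. (2025) and Celentano and Wainwright (2023). We borrow the leave-one-out method of El Karoui et al. (2013) and Sur and Candès (2019). To our knowledge, neither threshold of this paper has been identified before.

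## 3 Condensation of the Stabilized Weights

In this section, we compare the two ways of meeting the constraint and then state the two thresholds.

### 3.1 Motivation

The following heuristic explains the scales. The proofs are in the appendix.

**Moving all the weights.** Removing an imbalance $\beta$ by a moderate change of all the logits raises the cross entropy by order $\beta^2$.

**Moving one weight.** A single pair can cancel the imbalance if its weight has order $N|\beta|$. Its logit must then fall by about $\log(N|\beta|)$. Since $|x_i|^2\approx d$, this takes a parameter change of length $\log(N|\beta|)/\sqrt d$, which costs order $\log^2(N|\beta|)/d$.

**Comparing the costs.** A wrong model leaves $|\beta|\asymp1$, so the costs cross at $d\asymp(\log N)^2$. A right model leaves $|\beta|\asymp d/N$ through overfitting, so they cross at $d^3\asymp(N\log N)^2$.

### 3.2 Misspecified Propensity Model

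Write $\theta=(\alpha,v)$ to match $x=(u,y)$. With $s=|v|$ and an independent $G\sim\mathcal N(0,1)$, the population versions of $L_N$, $A_N$ and $B_N$ are
$$L(\alpha,s)=\mathbb E\,\ell(o,\alpha\cdot u+sG)+\tfrac\tau2(|\alpha|^2+s^2),$$
$$A(\alpha,s)=\mathbb E\big[p\,(1+e^{-\alpha\cdot u+s^2/2})\big],\qquad B(\alpha,s)=\mathbb E\big[p\,(1+e^{-\alpha\cdot u+s^2/2})\,g\big].$$
The function $L$ is strictly convex, coercive and even in $s$. Hence $\alpha(s)=\arg\min_\alpha L(\alpha,s)$ is unique, and $\Phi(s)=L(\alpha(s),s)$ increases continuously and strictly to infinity on $[0,\infty)$. Put $\alpha_0=\alpha(0)$.

Suppose that $B(\alpha_0,0)\ne0$, which is the case the constraint is designed to correct. Define
$$\Phi_*=\min\{L(\alpha,s):B(\alpha,s)=0\}>\Phi(0),\qquad s_*=\Phi^{-1}(\Phi_*),\qquad \gamma_*=s_*^{-2}<\infty.$$
If $B$ has no zero, set $\Phi_*=s_*=\infty$ and $\gamma_*=0$.

**Theorem 1 (Threshold for Consistency).** *Suppose that $B(\alpha_0,0)\neq0$ and $d/(\log N)^2\to\gamma\in[0,\infty]$.*

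*(a) If $\gamma<\gamma_*$, then $w_I\to0$ and $\mathcal E_{SDR}-\mathcal L_{ideal}\to0$ in probability. If $\gamma<\gamma_*/4$, the error is $O_P(N^{-1/2})$.*

*(b) If $\gamma>\gamma_*$, put $s=\gamma^{-1/2}$ and $\rho=B(\alpha(s),s)/A(\alpha(s),s)$. Then $\rho\ne0$ and*
$$\frac{w_I}{1-w_I}\,\hat g_I=-\rho+o_P(1),\qquad \max_{i\ne I}w_i=o_P(1),\qquad \mathcal E_{SDR}-\mathcal L_{ideal}=w_I\xi_I+o_P(1).$$
*In particular, $w_I\ge|\rho|/(1+|\rho|)-o_P(1)$, and SDR is inconsistent.*

Theorem 1 shows that above the threshold the estimator never averages out the noise of one rating (see Appendix A.2 for the proof). The learned propensity of that pair is $O_P(1/N)$, even if the true propensities are bounded below. A fixed ridge penalty does not prevent this, since $\gamma_*$ is finite for every $\tau$.

### 3.3 Correctly Specified Propensity Model

Now let $\tau=0$ and $p=\sigma(\alpha_0\cdot u)$. Define
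$$h=\mathbb E[p(1-p)],\quad H_0=\mathbb E[p(1-p)uu^\top],\quad D=-\mathbb E[(1-p)gu],\quad Q=D^\top H_0^{-1}D,$$
$$\kappa=h^{-1}\,\mathbb E\big[(1-p)(p-\tfrac12)\,(g+p\,u^\top H_0^{-1}D)\big].$$
The first coordinate of $D$ is $\mathbb E[pg]\neq0$, so $Q>0$. Under the law reweighted by $p(1-p)/h$, the constant $\kappa$ is the partial covariance of $p$ and $g/p$ after linear regression on $u$. For example, if $z$ is scalar and takes three values, then $\kappa\ne0$ whenever neither $p$ nor $g/p$ is affine in $z$.

**Theorem 2 (Threshold for the $\sqrt N$ Rate).** *Suppose that $\tau=0$, $p=\sigma(\alpha_0\cdot u)$, $\kappa\ne0$ and $d^3/(N\log N)^2\to\zeta\in[0,\infty]$. Let*
$$\zeta_*=\frac{4hQ}{9\kappa^2}.$$

*(a) If $\zeta<\zeta_*$, then*
$$\sqrt N(\mathcal E_{SDR}-\mathcal L_{ideal})\Rightarrow\mathcal N\big(0,\ \mathbb E[V(1-p)/p]\big). \tag{3}$$

*(b) If $\zeta>\zeta_*$, then*
$$\frac{w_I}{1-w_I}\,\hat g_I=-(\kappa+o_P(1))\frac dN,\qquad \sum_{i\neq I}w_i^2=o_P(w_I^2),\qquad \mathcal E_{SDR}-\mathcal L_{ideal}=w_I\,(\xi_I+o_P(1)).$$
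*In particular, SDR is not $\sqrt N$-consistent.*

The limit (3) is that of DR with the true $p$ and $m$. Theorem 2 therefore describes a jump (see Appendix A.3 for the proof). Just below the threshold SDR has oracle accuracy. Just above it, with probability bounded away from zero, the error is at least of order $N^{-1/3}(\log N)^{2/3}$.

### 3.4 Theoretical Analysis for General Designs

Gaussian embeddings give the sharp constants and the single exceptional pair. Concentration of the weights needs only a condition on leverage. The next statement is deterministic, so pairs may share user or item embeddings.

**Theorem 3 (Finite-Sample Concentration).** *Let $\tau=0$ and $\eta=\infty$. Let the design matrix $X$ have full column rank, and put $P=X(X^\top X)^{-1}X^\top$. Suppose that $\hat\theta$ exists, that $\beta\ne0$, and that for some $b\in(0,1/2]$:*

* *$\sigma(\hat\theta\cdot x_i)\in[b,1-b]$ for every observed $i$;*
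* *some observed $j$ has $\hat g_j\operatorname{sign}(\beta)\le-b$, $P_{jj}>0$, and $P_{ij}\le(1-b)P_{jj}$ for all $i\ne j$.*

*If*
$$M:=\frac{\log^2(N/b^3)}{b^6\beta^2P_{jj}}\le\frac{b|\beta|N}{4},$$
*then (1) has a solution. For every solution, some set of at most $M$ pairs carries total weight at least $b|\beta|/9$. Hence $\sum_iw_i^2\ge b^2\beta^2/(81M)$.*

If $X$ has $d$ columns, the average of the $P_{ii}$ is $d/N$. For $b$ and $|\beta|$ of constant order and a pair $j$ of typical leverage, the effective sample size $1/\sum_iw_i^2$ is thus $O(N(\log N)^2/d)$. See Appendix A.4 for the proof.

## 4 Learning without Condensation

In this section, we show that the failure comes from letting the likelihood choose how to meet the constraint. The remedy is to fix that direction in advance. This idea is due to Robins et al. (2007), and the exponential form below is raking, or entropy balancing (Deville and Särndal, 1992; Hainmueller, 2012).

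**Step 1 (Fit).** Compute the unconstrained fit $\hat\theta$.

**Step 2 (Tilt).** Solve the monotone scalar equation $\sum_iW_i(\hat\theta)e^{\mu\hat g_i}\hat g_i=0$ for $\mu$.

**Step 3 (Normalize).** Let $\mathcal E_{tilt}$ be the SDR estimator with propensities $\sigma(\hat\theta\cdot x_i)e^{-\mu\hat g_i-|\mu|}$.

These propensities lie in $(0,1)$ and satisfy the stabilization constraint exactly. For comparison, let $\mathcal E_{DR}=\mathbb E_N[\hat e+W(\hat\theta)(e-\hat e)]$.

**Theorem 4 (No Threshold after Tilting).** *Under Assumption 1, both $\mathcal E_{tilt}$ and $\mathcal E_{DR}$ have error $O_P(N^{-1/2})$. If $\tau=0$ and the propensity model is correct, both have the limit (3). In that case both remain consistent when $\hat e$ is any nonconstant $[0,1]$-valued function of $z$.*

See Appendix A.5 for the proof.

## 5 A Worked Example

Let $z$ be uniform on $\{-1,0,1\}$, with $p(0)=0.08$ and $p(\pm1)=0.01$. Let $e$ be binary, with $m(0)=3/4$ and $m(\pm1)=1/4$. Take $\tau=0$ and $(\log N)^2\ll d\ll N$.

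By symmetry, the population logistic fit is constant. Since $g(0)=1/3$ and $g(\pm1)=-1/6$, we get $\rho=\mathbb E[pg]/\mathbb E[p]=7/30$. Theorem 1(b) forces $\hat g_I\to-1/6$, and therefore
$$w_I\to7/12.$$
One rating outweighs all the others combined. The ideal loss converges to $20/48$, as do $\mathcal E_{DR}$ and $\mathcal E_{tilt}$. In contrast, $\mathcal E_{SDR}$ converges in law to a variable equal to $41/48$ with probability $1/4$ and to $13/48$ with probability $3/4$.

## 6 Conclusion

In this paper, we determine when cross entropy meets the stabilization constraint by inflating a single weight. First, under misspecification this happens beyond $\gamma_*(\log N)^2$ dimensions and destroys consistency. Next, under correct specification it happens beyond $\zeta_*^{1/3}(N\log N)^{2/3}$ dimensions and destroys the $\sqrt N$ rate. Finally, a one-parameter tilt avoids both failures.

The results concern global minimizers of one propensity step with the imputation held fixed. Objective (1) is nonconvex, and a gradient method may stop at a different local minimum. We do not analyze those dynamics or the critical cases $\gamma=\gamma_*$ and $\zeta=\zeta_*$, and we report no experiments.

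## References

* Cai, Fonseca, Hou and Namkoong (2024). Constrained learning for causal inference. arXiv:2405.09493.
* Cao, Tsiatis and Davidian (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*.
* Cattaneo, Jansson and Ma (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies*.
* Celentano and Wainwright (2023). Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362.
* Chatterjee (2017). A note about the uniform distribution on the intersection of a simplex and a sphere. *Journal of Topology and Analysis*.
* Deville and Särndal (1992). Calibration estimators in survey sampling. *JASA*.
* El Karoui, Bean, Bickel, Lim and Yu (2013). On robust regression with high-dimensional predictors. *PNAS*.
* Ghosh and Chaudhuri (2019). Maximum likelihood under constraints: Degeneracies and random critical points. arXiv:1910.01396.
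* Hainmueller (2012). Entropy balancing for causal effects. *Political Analysis*.
* Imai and Ratkovic (2014). Covariate balancing propensity score. *JRSS B*.
* Jiang, Mukherjee, Sen and Sur (2025). A new central limit theorem for the augmented IPW estimator. *Annals of Statistics*.
* Ledoux and Talagrand (1991). *Probability in Banach Spaces*. Springer.
* Li, Zheng and Wu (2023). StableDR: Stabilized doubly robust learning for recommendation on data missing not at random. *ICLR*. arXiv:2205.04701.
* Robins, Sued, Lei-Gomez and Rotnitzky (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*.
* Schennach (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics*.
* Schnabel, Swaminathan, Singh, Chandak and Joachims (2016). Recommendations as treatments. *ICML*.
* Sur and Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.
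* Tan (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*.
* Tan (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. *Biometrika*.
* Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
* Wang, Zhang, Sun and Qi (2019). Doubly robust joint learning for recommendation on data missing not at random. *ICML*.

# Appendix

"W.h.p." means with probability tending to one. The constants $c,C$ do not depend on $N$ or $d$. We write $\|a\|_q=(\mathbb E_N|a|^q)^{1/q}$ and $\Lambda_j=\log(eN/j)$. The symbol $N^{o(1)}$ denotes a factor $\exp(o_P(\log N))$, uniform in the parameters under discussion.

We use three standard facts. The first two are in Vershynin (2012), and the third is symmetrization and contraction (Ledoux and Talagrand, 1991).

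* **(F1)** A $j\times d$ standard Gaussian matrix has operator norm above $\sqrt j+\sqrt d+t$ with probability at most $e^{-t^2/2}$.
* **(F2)** For $N$ i.i.d. vectors of dimension $o(N)$ and bounded sub-Gaussian norm, the empirical second-moment matrix differs from its mean by $o_P(1)$ in operator norm.
* **(F3)** If $F(z,o,t)$ is $K$-Lipschitz in $t$ and vanishes at $t=0$, then $\mathbb E\sup_{|\theta|\le R}|(\mathbb E_N-\mathbb E)F(z,o,\theta\cdot x)|\le4KR(\mathbb E|x|^2/N)^{1/2}$.

## A Proof of Theorems

### A.1 Auxiliary Lemmas

For $\theta=(\alpha,v)$, put $T(\theta)=\sqrt d\,|v|$. Rank the pairs by decreasing $|\theta\cdot x_i|$. Let $\iota(\theta)$ be the first pair, and let $J(\theta)$ consist of the first $\lfloor T(\theta)^2\rfloor$ pairs.

**Lemma 1.** *W.h.p., for every $\theta$, every $j$ and every set $S$ of $j$ pairs,*
$$\Big(\sum_{i\in S}(\theta\cdot x_i)^2\Big)^{1/2}\le T(\theta)+C|\theta|\sqrt{j\Lambda_j}. \tag{4}$$
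*Consequently, for fixed $R,K,q$, uniformly over $|\theta|\le R$ and $T=T(\theta)\le K\log N$,*
$$\max_ie^{|\theta\cdot x_i|}\le N^{o(1)}e^{T},\qquad\max_{i\ne\iota(\theta)}e^{|\theta\cdot x_i|}\le N^{o(1)}e^{T/\sqrt2},\qquad\frac1N\sum_{i\notin J(\theta)}e^{q|\theta\cdot x_i|}\le C. \tag{5}$$

*Proof.* Apply (F1) to $(y_i)_{i\in S}$ with $t=2\sqrt{j\Lambda_j}$. There are at most $e^{j\Lambda_j}$ sets of size $j$, so the total failure probability is at most $\sum_je^{-j\Lambda_j}\to0$. For small $c$, we have $\mathbb E_Ne^{c|u|^2}\le e$ w.h.p. Jensen's inequality then gives $\sum_{i\in S}|u_i|^2\le j\Lambda_j/c$. This proves (4).

By (4), the $j$th largest $|\theta\cdot x_i|$ is at most $T/\sqrt j+CR\sqrt{\Lambda_j}$. The cases $j=1,2$ give the first two bounds in (5). For $j>T^2$, the $j$th term of the last sum is at most $e^{q+qCR\sqrt{\Lambda_j}}\le C'(N/j)^{1/2}$, whose average over $j$ is bounded. ∎

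Taking $j=N$ and $j=1$ in (4) gives $\|X\|\le C\sqrt N$ and $\max_i|x_i|^2\le C(d+\log N)$. Note also that $|J(\theta)|\le K^2\log^2N$ in (5).

**Lemma 2.** *W.h.p., $L_N(\theta)\ge c|\theta|$ for all $\theta$. For fixed $R,\varepsilon>0$, the following hold uniformly over $|\theta|\le R$.*

1. *$L_N(\theta)=L(\alpha,|v|)+o_P(1)$.*
2. *If $T(\theta)\le(1-\varepsilon)\log N$, then $A_N(\theta)=A(\alpha,|v|)+o_P(1)$ and $B_N(\theta)=B(\alpha,|v|)+o_P(1)$.*
3. *If $T(\theta)\le(\sqrt2-\varepsilon)\log N$, the same holds after deleting the term $\iota(\theta)$ from both sums.*

*Proof.* Part 1 follows from (F3). Next, $\ell(o,t)\ge((1-2o)t)_+$. The expectation of this lower bound at $t=\alpha\cdot u+sG$ is continuous and positive on the unit sphere of $(\alpha,s)$. By (F3) and homogeneity, $L_N(\theta)\ge c|\theta|$ for all $\theta$ w.h.p.

For parts 2 and 3, choose $q>1$ close to one. By (5), the average of $e^{q|\theta\cdot x_i|}$ over the retained terms is bounded. Replacing $e^{-t}$ by $\min(e^{-t},K)$ therefore changes the empirical and population quantities by $O(K^{1-q})$. After this truncation, the deleted term is negligible, and so is $\hat g_i-g_i=-\mathbb E_Ng=O_P(N^{-1/2})$. The truncated function is Lipschitz, so (F3) applies. Let $K\to\infty$. ∎

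Call $\theta'$ *feasible* if $B_N(\theta')=0$. By coercivity, w.h.p. (1) has a solution whenever a feasible point exists, and then
$$L_N(\tilde\theta)\le L_N(\theta'),\qquad B_N(\tilde\theta)^2\le\frac{L_N(\theta')-L_N(\hat\theta)}{\eta N}. \tag{6}$$

The next three lemmas do not assume a correct propensity model. Put $\theta_0=(\alpha_0,0)$, and extend the notation of Section 3.3 by
$$h=\mathbb E\sigma'(\alpha_0\cdot u)+\tau,\qquad H_0=\mathbb E[\sigma'(\alpha_0\cdot u)uu^\top]+\tau\,\mathrm{Id},\qquad D=-\mathbb E[pe^{-\alpha_0\cdot u}gu].$$
As before, $Q=D^\top H_0^{-1}D$. Let $H=\operatorname{diag}(H_0,h\,\mathrm{Id}_d)$ and $t_i=(\hat\theta-\theta_0)\cdot x_i$.

**Lemma 3.**

1. *If $r_N\to0$, then $\sup_{|\theta-\theta_0|\le r_N}\|\nabla^2L_N(\theta)-H\|=o_P(1)$.*
2. *$\hat\theta-\theta_0=-H^{-1}\nabla L_N(\theta_0)+o_P(\sqrt{d/N})$, and $|\hat\theta-\theta_0|=O_P(\sqrt{d/N})$.*
3. *For fixed $q\ge1$, we have $\|t\|_q=O_P(\sqrt{d/N})$, $\mathbb E_Ne^{q|t|}=O_P(1)$ and $\max_i|t_i|=O_P(\sqrt{\log N})$. The last two bounds also hold for $\alpha_0\cdot u_i$ and $\hat\theta\cdot x_i$.*

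*Proof.* At $\theta_0$, part 1 is (F2). For any $\theta$ in the ball, at most $j=\lceil CNr_N\rceil$ pairs have $|(\theta-\theta_0)\cdot x_i|>\sqrt{r_N}$. By (4), these pairs change the Hessian by at most $C(d+j\Lambda_j)/N=o(1)$. The others change it by at most $C\sqrt{r_N}$, because $\sigma'$ is Lipschitz.

The vector $\nabla L_N(\theta_0)$ has mean zero and expected squared norm $O(d/N)$. Convexity and part 1 with $r_N=(d/N)^{1/4}$ give part 2.

For part 3, let $\hat\theta^{(i)}$ minimize $L_N$ with its $i$th summand removed. Set $\hat\theta^{(i)}=\theta_0$ if there is no unique minimizer. The removal changes the Hessian by at most $|x_i|^2/N=o(1)$ and the gradient by at most $|x_i|/N$. By part 1, w.h.p. $|\hat\theta^{(i)}-\hat\theta|\le C|x_i|/N$ for all $i$. Thus $t_i'=(\hat\theta^{(i)}-\theta_0)\cdot x_i$ satisfies
$$|t_i-t_i'|\le C(d+\log N)/N\le C\sqrt{d/N}.$$
Let $E_i$ be the event $|\hat\theta^{(i)}-\theta_0|\le K\sqrt{d/N}$. For large $K$, all the $E_i$ hold simultaneously with probability arbitrarily close to one. Since $x_i$ is sub-Gaussian and independent of $\hat\theta^{(i)}$,
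$$\mathbb E\big[\mathbf 1_{E_i}\exp\{cN(t_i')^2/(K^2d)\}\big]\le2.$$
Averaging over $i$ and applying Markov's inequality gives the three bounds for $t$. The bounds for $\alpha_0\cdot u_i$ follow from sub-Gaussianity, and $\hat\theta\cdot x_i=\alpha_0\cdot u_i+t_i$. ∎

The next lemma says that near $\hat\theta$ the constraint is linear apart from one pair.

**Lemma 4.** *Let $r_N\to0$ and fix $K$. Write $\Delta=(\Delta_\alpha,\Delta_v)$, $T=T(\Delta)$, $\iota=\iota(\Delta)$ and $W_i=W_i(\hat\theta+\Delta)$. Uniformly over $|\Delta|\le r_N$,*
$$L_N(\hat\theta+\Delta)-L_N(\hat\theta)=(\tfrac12+o_P(1))\big(\Delta_\alpha^\top H_0\Delta_\alpha+hT^2/d\big). \tag{7}$$
*If also $T\le K\log N$, then uniformly*
$$W_\iota\le N^{o(1)}e^T,\qquad\max_{i\ne\iota}W_i\le N^{o(1)}e^{T/\sqrt2},\qquad\frac1N\sum_{i\notin J(\Delta)}(W_i-W_i(\theta_0))^2=o_P(1), \tag{8}$$
$$B_N(\hat\theta+\Delta)=\beta+D\cdot\Delta_\alpha+o_P(|\Delta|)+\mathbf 1_{\{T\ge1\}}\Big\{\frac{W_\iota\hat g_\iota}N+O\big(N^{-1+o(1)}e^{T/\sqrt2}\big)\Big\}. \tag{9}$$

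*Proof.* Equation (7) follows from parts 1 and 2 of Lemma 3. The first two bounds in (8) follow from (5) and Lemma 3(3). Put $\delta_i=\Delta\cdot x_i$, so that $\|\delta\|_2\le C|\Delta|$. Then
$$(W_i-W_i(\theta_0))^2\le|t_i+\delta_i|\,e^{2|\alpha_0\cdot u_i|+3|t_i|+3|\delta_i|}.$$
Cauchy–Schwarz, (5) and Lemma 3(3) give the third bound. In particular, taking $\Delta=0$,
$$\|W(\hat\theta)-W(\theta_0)\|_2=o_P(1). \tag{10}$$

With $\varphi(\delta)=e^{-\delta}-1+\delta$, we have the identity
$$B_N(\hat\theta+\Delta)=\beta+\nabla B_N(\hat\theta)\cdot\Delta+\mathbb E_N\big[o\hat ge^{-\hat\theta\cdot x}\varphi(\delta)\big].$$
By (10) and $\|X\|\le C\sqrt N$, the gradient is within $o_P(1)$ of $-\mathbb E_N[oge^{-\alpha_0\cdot u}x]$. This vector has mean $(D,0)$ and total variance $O(d/N)$. The linear term is therefore $D\cdot\Delta_\alpha+o_P(|\Delta|)$.

In the last term, $0\le\varphi(\delta)\le|\delta|^{3/2}e^{2|\delta|}$. By Hölder's inequality, the pairs outside $J(\Delta)$ contribute at most
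$$\|\delta\|_2^{3/2}\,\big\|e^{|\hat\theta\cdot x|+2|\delta|}\mathbf 1_{J(\Delta)^c}\big\|_4=O_P(|\Delta|^{3/2}).$$
If $T<1$, there are no other pairs. Otherwise, the pairs in $J(\Delta)\setminus\{\iota\}$ contribute $O(N^{-1+o(1)}e^{T/\sqrt2})$. The pair $\iota$ contributes $W_\iota\hat g_\iota/N+O(N^{-1+o(1)})$. ∎

Since $g$ is centered and nonzero and $p>0$, there is $c_0>0$ such that both events $\{o=1,\ \pm g\ge c_0\}$ have positive probability. For a nonrandom $b\ne0$, the *pair opposing $b$* is the first observed $j$ with $g_j\operatorname{sign}(b)\le-c_0$. It exists w.h.p. It is selected without using $y$, so $|y_j|^2=(1+o_P(1))d$.

**Lemma 5.** *Suppose that $\beta=(1+o_P(1))b_N$ for a bounded nonrandom sequence with $|b_N|\ge N^{-2/5}$. Put $T_N=\log(N|b_N|)$, and suppose that*
$$T_N^2/d\to0,\qquad db_N^2/T_N^2\to\chi\in(hQ,\infty].$$
*Then*
$$\frac{w_I\hat g_I}{1-w_I}=-\frac{(1+o_P(1))\,b_N}{A(\alpha_0,0)},\qquad\sum_{i\ne I}w_i^2=o_P(w_I^2),\qquad\mathcal E_{SDR}-\mathcal L_{ideal}=w_I(\xi_I+o_P(1)).$$

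*Proof.* Note that $T_N\asymp\log N$ and $T_N/\sqrt d=O(|b_N|)$.

*A feasible point.* Let $j$ be the pair opposing $b_N$, and fix $0<\varepsilon<\sqrt2-1$. Consider
$$\Delta=(0,-t\,y_j/|y_j|^2),\qquad0\le t\le(1+\varepsilon)T_N.$$
At the right endpoint, $\Delta\cdot x_j=-(1+\varepsilon)T_N$ and $T(\Delta)=(1+\varepsilon+o_P(1))T_N$. Hence $\iota(\Delta)=j$ by (5), and
$$W_j(\hat\theta+\Delta)/N\ge N^{o(1)}e^{\varepsilon T_N}|b_N|\gg|b_N|.$$
All other terms of (9) are $O_P(|b_N|)$. Thus $B_N$ changes sign along the segment, which contains a feasible point. By (7), its excess loss is at most $((1+\varepsilon)^2+o_P(1))hT_N^2/(2d)$.

*The minimizer.* Now put $\Delta=\tilde\theta-\hat\theta$, and use the notation of Lemma 4. By (6), (7) and convexity, $|\Delta|\le CT_N/\sqrt d$ w.h.p. Since $\varepsilon$ was arbitrary,
$$\Delta_\alpha^\top H_0\Delta_\alpha+hT^2/d\le(1+o_P(1))\,hT_N^2/d. \tag{11}$$
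Also $B_N(\tilde\theta)=o_P(|b_N|)$ by (6). Inequality (11) gives $T\le(1+o_P(1))T_N$, so both remainders in (9) are $o_P(|b_N|)$. By Cauchy–Schwarz, it also gives
$$|D\cdot\Delta_\alpha|\le\big(\sqrt{hQ/\chi}+o_P(1)\big)|b_N|.$$
Because $hQ/\chi<1$, equation (9) forces $T\ge1$ and $W_\iota\ge cN|b_N|$ w.h.p. By (8), this implies $T\ge(1-o_P(1))T_N$. Returning to (11), we obtain $|\Delta_\alpha|=o_P(|b_N|)$. Now (9) yields
$$W_\iota\hat g_\iota/N=-(1+o_P(1))\,b_N.$$

*The other pairs.* By (8), $N^{-1}\sum_{i\ne\iota}W_i\to A(\alpha_0,0)$ in probability, and
$$\sum_{i\ne\iota}W_i^2\le O_P(N)+N^{o(1)}(N|b_N|)^{\sqrt2}=o_P(N^2b_N^2).$$
Hence $\iota=I$ w.h.p., and the first two claims follow. They imply $w_I\ge c|b_N|\gg N^{-1/2}$ w.h.p. Since $A_N\ge\mathbb E_No$ is bounded away from zero, the third claim follows from (2) and the conditional Chebyshev inequality. ∎

### A.2 Proof of Theorem 1

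Write $\tilde\theta=(\tilde\alpha,\tilde v)$ and $\tilde s=|\tilde v|$. In each case we construct a feasible point with bounded loss. Lemma 2 and (6) then show that $\tilde\theta$ is bounded w.h.p. and that $B_N(\tilde\theta)=O_P(N^{-1/2})$.

*Part (a).* Here $\gamma_*>0$, so $\Phi_*$ is attained at some $(\alpha^\circ,s^\circ)$. Since $\Phi(s^\circ)\le\Phi_*$, we have $s^\circ\le s_*<\gamma^{-1/2}$. At any zero of $B$, its derivative in the intercept is
$$-\mathbb E[pe^{-\alpha\cdot u+s^2/2}g]=\mathbb E[pg]\ne0.$$
Shifting the intercept of $\alpha^\circ$ by $\pm\varepsilon$ therefore gives values of $B$ with opposite signs. Fix any $v$ of length $s^\circ$. By Lemma 2(2), w.h.p. there is a feasible point between the two shifts.

Since $\varepsilon$ is arbitrary, (6) and Lemma 2(1) give $\Phi(\tilde s)\le\Phi_*+o_P(1)$. Thus $\tilde s\le s_*+o_P(1)$, and
$$T(\tilde\theta)\le\big(\sqrt{\gamma/\gamma_*}+o_P(1)\big)\log N.$$
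By (5), $\max_iW_i(\tilde\theta)=o_P(N)$. Hence $\sum_iw_i^2\le w_I=o_P(1)$, and (2) gives consistency. If $\gamma<\gamma_*/4$, then (5) with $q=2$ gives $\mathbb E_NW(\tilde\theta)^2=O_P(1)$. In that case (2) is $O_P(N^{-1/2})$.

*Part (b), $\gamma<\infty$.* Now $s=\gamma^{-1/2}<s_*$. Thus $\Phi(s)<\Phi_*$, which implies $b:=B(\alpha(s),s)\ne0$. Let $j$ be the pair opposing $b$. For small $\varepsilon>0$, consider
$$\theta=(\alpha(s),-s'y_j/|y_j|),\qquad(1-\varepsilon)s\le s'\le(1+\varepsilon)s.$$
At the left endpoint, $B_N$ has the sign of $b$ w.h.p., by Lemma 2(2). At the right endpoint, both $-\theta\cdot x_j$ and $T(\theta)$ equal $(1+\varepsilon+o_P(1))\log N$, so $j=\iota(\theta)$ by (5). The $j$th term of $B_N$ diverges with the sign opposite to $b$. The sum of the other terms stays bounded, by Lemma 2(3). The segment therefore contains a feasible point. Since $\varepsilon$ is arbitrary,
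$$L(\tilde\alpha,\tilde s)\le\Phi(s)+o_P(1). \tag{12}$$
In particular, $\tilde s\le s+o_P(1)$.

Choose $\Phi'\in(\Phi(s),\Phi_*)$. On the compact set $\{L\le\Phi'\}$, the function $|B|$ is bounded away from zero. On the event $\tilde s\le(1-\varepsilon)s$, however, Lemma 2(2) gives $B(\tilde\alpha,\tilde s)=B_N(\tilde\theta)+o_P(1)=o_P(1)$. By (12), that event has vanishing probability. Hence $\tilde s\to s$, and then (12) gives $\tilde\alpha\to\alpha(s)$ in probability.

Put $\iota=\iota(\tilde\theta)$. Lemma 2(3) and $B_N(\tilde\theta)=o_P(1)$ yield
$$\frac1N\sum_{i\ne\iota}W_i(\tilde\theta)\to A(\alpha(s),s),\qquad\frac{W_\iota(\tilde\theta)\hat g_\iota}N\to-b.$$
By (5), every other $W_i(\tilde\theta)$ is at most $N^{1/\sqrt2+o(1)}$. Thus $\iota=I$ w.h.p., and $\sum_{i\ne I}w_i^2\le\max_{i\ne I}w_i=o_P(1)$. Together with (2), this proves the three displayed claims.

*Part (b), $\gamma=\infty$.* By (10), $\beta\to B(\alpha_0,0)\ne0$ in probability. Apply Lemma 5 with $b_N=B(\alpha_0,0)$ and $\chi=\infty$.

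In both cases, $|\hat g_I|\le1$ gives the lower bound on $w_I$. Conditionally on all $(x_i,o_i)$, we have $|\xi_I|\le1$ and $\mathbb E\xi_I^2\ge V_0$. Therefore
$$\mathbb P(\xi_I^2\ge V_0/2)\ge V_0/2, \tag{13}$$
which proves inconsistency. ∎

### A.3 Proof of Theorem 2

We first compute the imbalance caused by overfitting.

**Lemma 6.** *If $\tau=0$ and $p=\sigma(\alpha_0\cdot u)$, then $\beta=(\kappa+o_P(1))\,d/N+O_P(N^{-1/2})$.*

*Proof.* Write $\hat\theta-\theta_0=(a,\hat v)$ and $r=o-p$. Let $f(z,o,t)$ and its first three derivatives in $t$ be bounded by $C|u|e^{|t|}$. Denote its value and first two derivatives at $t=\alpha_0\cdot u$ by $f_0,f_1,f_2$. Taylor's theorem, Hölder's inequality and Lemma 3(3) give
$$\mathbb E_Nf(z,o,\hat\theta\cdot x)=\mathbb E_Nf_0+\mathbb E_N[f_1t]+\tfrac12\mathbb E_N[f_2t^2]+O_P((d/N)^{3/2}).$$

By Lemma 3(2), $\hat v=h^{-1}\mathbb E_N[ry]+o_P(\sqrt{d/N})$. Condition on all $(z_i,o_i)$. The $d$ coordinate pairs of $(\mathbb E_N[f_1y],\mathbb E_N[ry])$ are then i.i.d. centered Gaussian, with covariance $N^{-1}\mathbb E_N[(f_1,r)^\top(f_1,r)]$. Since $d\to\infty$ and $\mathbb Er^2=h$,
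$$\mathbb E_N[f_1y]\cdot\hat v=\frac d{hN}\big(\mathbb E[f_1r]+o_P(1)\big),\qquad|\hat v|^2=\frac d{hN}(1+o_P(1)).$$

For the quadratic term, we claim that
$$\mathbb E_N[f_2t^2]=\mathbb E[f_2]\,|\hat v|^2+O(|a|^2)+o_P(d/N).$$
For bounded $f_2$, this follows from (F2) applied to its positive and negative parts. In general, the part with $|f_2|>K$ contributes at most $\|f_2\mathbf 1_{\{|f_2|>K\}}\|_2\,\|t\|_4^2$. By Lemma 3(3), this is an arbitrarily small multiple of $d/N$ in probability when $K$ is large. The claim follows, and so
$$\mathbb E_Nf(z,o,\hat\theta\cdot x)=\mathbb E_Nf_0+\mathbb E[f_1u]\cdot a+\frac d{hN}\mathbb E\big[f_1r+\tfrac12f_2\big]+o_P(d/N+|a|). \tag{14}$$

Apply (14) to each coordinate of $f=u(o-\sigma(t))$. The left side is zero by the score equations, and $\mathbb Ef_0=\mathbb E[f_1r]=0$. Since $\sigma''(\alpha_0\cdot u)=p(1-p)(1-2p)$,
$$a=\frac d{hN}H_0^{-1}\mathbb E\big[p(1-p)(p-\tfrac12)u\big]+o_P(d/N)+O_P(N^{-1/2}).$$
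Next apply (14) to $f=o(1+e^{-t})g$. Here $\mathbb Ef_0=0$ and $f_2=-f_1=og(1-p)/p$. Thus
$$\mathbb E[f_1u]=D,\qquad\mathbb E[f_1r+\tfrac12f_2]=\mathbb E[g(1-p)(p-\tfrac12)].$$
Substituting the expansion of $a$ gives the coefficient $\kappa$. Replacing $g$ by $\hat g$ adds $O_P(N^{-1/2})$. ∎

*Part (b).* Take $b_N=\kappa d/N$. Since $\zeta>0$, eventually $d\ge N^{2/3}$, and Lemma 6 gives $\beta=(1+o_P(1))b_N$. If $\zeta<\infty$, then $T_N\sim\log d\sim\frac23\log N$, so
$$\chi=\tfrac94\kappa^2\zeta>hQ.$$
If $\zeta=\infty$, then $\chi=\infty$. Lemma 5 applies with $A(\alpha_0,0)=1$. Since $d/N\gg N^{-1/2}$, inequality (13) rules out $\sqrt N$-consistency.

*Part (a).* Consider $\Delta=(-t\beta H_0^{-1}D/Q,\,0)$ for $0\le t\le1+\varepsilon$. By (9),
$$B_N(\hat\theta+\Delta)=(1-t)\beta+o_P(|\beta|),$$
so the segment contains a feasible point w.h.p. Now put $\Delta=\tilde\theta-\hat\theta$ and $T=T(\Delta)$. As $\varepsilon$ is arbitrary, (6), (7) and convexity give $|\Delta|\le C|\beta|$ w.h.p., and
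$$\Delta_\alpha^\top H_0\Delta_\alpha+hT^2/d\le(1+o_P(1))\,\beta^2/Q,\qquad B_N(\tilde\theta)=O_P(|\beta|/\sqrt N). \tag{15}$$

We claim that $T=o_P(\log N)$. If $\zeta=0$, then (15) and Lemma 6 give $T^2=O_P(d^3/N^2+d/N)$, which proves the claim. If $0<\zeta<\zeta_*$, they give
$$T^2\le(\zeta/\zeta_*+o_P(1))\log^2d.$$
By (8), the term in braces in (9) is then $o_P(d/N)=o_P(|\beta|)$. Hence $D\cdot\Delta_\alpha=-(1+o_P(1))\beta$. Cauchy–Schwarz yields $\Delta_\alpha^\top H_0\Delta_\alpha\ge(1-o_P(1))\beta^2/Q$. Returning to (15), we get $T^2=o_P(d\beta^2)=o_P(\log^2N)$, as claimed.

By (8), every $W_i(\tilde\theta)$ is now at most $N^{o(1)}$, and the same is true of $W_i(\theta_0)=o_i/p(z_i)$. The pairs in $J(\Delta)$ are therefore negligible in (8), and $\|W(\tilde\theta)-o/p\|_2=o_P(1)$. In particular, $A_N(\tilde\theta)\to1$. By (2), (15) and the conditional Chebyshev inequality,
$$\sqrt N(\mathcal E_{SDR}-\mathcal L_{ideal})=N^{-1/2}\sum_i\Big(\frac{o_i}{p(z_i)}-1\Big)\xi_i+o_P(1). \tag{16}$$
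The central limit theorem gives (3). ∎

### A.4 Proof of Theorem 3

Write $\hat q_i=\sigma(\hat\theta\cdot x_i)$, and let $\bar t=b^{-1}\log(N/b^3)$. For $0\le t\le\bar t$, subtract $tP_{ij}/P_{jj}$ from the $i$th logit. This change lies in the column space of $X$.

At $t=\bar t$, pair $j$ contributes at least $b^2e^{\bar t}$ in absolute value to $NB_N$, with the sign opposite to $\beta$. The other pairs together contribute less than $Ne^{(1-b)\bar t}/b=b^2e^{\bar t}$. So the segment contains a feasible point. The loss $L_N$ is strictly convex and has a minimizer, so it is coercive and (1) has a solution.

Put $\tilde q_i=\sigma(\tilde\theta\cdot x_i)$. The score equations at $\hat\theta$ identify the excess loss with a sum of Bernoulli divergences. Using Pinsker's inequality, $\sigma'\le1/4$ and $\sum_iP_{ij}^2=P_{jj}$, we obtain
$$2\sum_i(\tilde q_i-\hat q_i)^2\le\sum_i\mathrm{KL}(\hat q_i\|\tilde q_i)=N\{L_N(\tilde\theta)-L_N(\hat\theta)\}\le\frac{\bar t^{\,2}}{8P_{jj}}.$$
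Let $S$ be the set of observed pairs with $|\tilde q_i-\hat q_i|>b^2|\beta|/4$. The last display gives $|S|\le M$.

Since $|\beta|\le1/b$, each observed pair outside $S$ has $\tilde q_i\ge b/2$. For these pairs, $W_i(\tilde\theta)\le2/b$ and $|W_i(\tilde\theta)-W_i(\hat\theta)|\le|\beta|/2$. On the other hand,
$$\sum_i\{W_i(\tilde\theta)-W_i(\hat\theta)\}\hat g_i=-N\beta.$$
As $|\hat g_i|\le1$, it follows that
$$\sum_{i\in S}W_i(\tilde\theta)\ge N|\beta|/2-M/b\ge N|\beta|/4.$$
The share of $S$ is therefore at least $b|\beta|/(b|\beta|+8)\ge b|\beta|/9$. Cauchy–Schwarz gives the bound on $\sum_iw_i^2$. ∎

### A.5 Proof of Theorem 4

By (10), the increasing function $\mu\mapsto\mathbb E_N[W(\hat\theta)\hat ge^{\mu\hat g}]$ converges pointwise in probability to
$$\Psi(\mu)=\mathbb E[W(\theta_0)ge^{\mu g}].$$
The function $\Psi$ increases strictly from $-\infty$ to $\infty$. Hence Step 2 has a solution w.h.p., and this solution converges in probability to the zero $\mu_0$ of $\Psi$.

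By (10) again, the tilted weights $W(\hat\theta)e^{\mu\hat g}$ are within $o_P(1)$ of $W(\theta_0)e^{\mu_0g}$ in $\|\cdot\|_2$. After normalization, their squares sum to $O_P(1/N)$. The decomposition (2), whose first term is now zero, gives the rate for $\mathcal E_{tilt}$. The rate for DR follows from (10) and
$$\mathcal E_{DR}-\mathcal L_{ideal}=\mathbb E_N[(W(\hat\theta)-1)\xi].$$

If $\tau=0$ and the propensity model is correct, then $W(\theta_0)=o/p$ and $\mu_0=0$. Both sets of weights are within $o_P(1)$ of $o/p$ in $\|\cdot\|_2$, so both estimators satisfy (16).

This convergence of the weights used only that $\hat e$ is a bounded nonconstant function of $z$. For any such imputation, we may therefore replace the weights by $o/p$ at a cost of $o_P(1)$. The law of large numbers then gives consistency. ∎
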